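# Exact Asymptotics of the Support Recovery Error Probability for Noise-Limited Orthogonal Matching Pursuit With a Sub-Gaussian Measurement Matrix

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We determine, up to a factor $1+o(1)$, the probability that $Q$ iterations of orthogonal matching pursuit miss the support of a $Q$-sparse signal in an explicit noise-limited regime. The $L\times N$ measurement matrix has independent and identically distributed sub-Gaussian entries, the non-zero coefficients are uniform on a fixed positive interval, and the noise is Gaussian. We assume that $N$ is polynomial in $L$, that $Q=o(L)$, and that the signal-to-noise ratio is $o(L)$ and exceeds a logarithmic level. The formula is a one-dimensional integral times an explicit factor that depends on the entry distribution, and it remains valid when the error probability is very small. The factor is governed by the fourth moment of the entries, which is smallest for Bernoulli matrices. When interference dominates and $Q^2/L$ tends to zero or infinity, we obtain the error exponent and show that the boundary of the noise-limited regime is sharp.

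**INDEX TERMS** Compressive sensing, error probability, orthogonal matching pursuit, sub-Gaussian matrices, support recovery.

## I. INTRODUCTION

Compressive sensing (CS) reconstructs a sparse vector from fewer measurements than unknowns. The observation is

$$\mathbf y=\Phi\mathbf s+\mathbf n,\tag{1}$$

where $\Phi\in\mathbb R^{L\times N}$ is known, $\mathbf n$ is noise, and $\mathbf s$ has a support $\Lambda$ of size $Q$. In detection and communication problems, the information is often carried by $\Lambda$ itself. One then needs the probability $P_e=\Pr(\hat\Lambda\ne\Lambda)$ with small relative error, because the values of interest are close to zero.

Orthogonal matching pursuit (OMP) is a standard low-complexity estimator of $\Lambda$. We study the version in [1, Algorithm 1], run for $Q$ iterations.

**Algorithm 1** OMP

Start with $\hat\Lambda=\emptyset$ and $\mathbf r=\mathbf y$. Repeat the following $Q$ times, and return $\hat\Lambda$.

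1. Add to $\hat\Lambda$ the smallest index $j$ that maximizes $|\langle\Phi_j,\mathbf r\rangle|$.
2. Set $\mathbf r$ to the component of $\mathbf y$ orthogonal to the columns of $\Phi_{\hat\Lambda}$.

For a fixed matrix, OMP has been analyzed through the restricted isometry property [2] and the mutual coherence [3], [4]. For random matrices, Tropp and Gilbert [5] proved that order $Q\log N$ noiseless measurements suffice. Fletcher and Rangan [6] obtained the sufficient scaling $2Q\log(N-Q)$ for Gaussian matrices at high signal-to-noise ratio (SNR). Joseph [7] gave sufficient conditions for noisy sub-Gaussian measurements. Wen, Zhang, and Yu [8] derived signal-dependent probability bounds in the noiseless Gaussian case. These random-matrix results bound $P_e$ from one side.

The closest work is that of Lee, Choi, and Hwang [1], who proposed an integral as an asymptotic upper bound on $P_e$ for uniform coefficients. It is derived from an approximate error event, and it is the same for every entry distribution.

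In this paper, we analyze the actual error event in that signal model. The results hold for sub-Gaussian entries under the scaling in (A3) below.

- In the noise-limited regime (8), Theorem 2 gives $P_e$ with relative error tending to zero. The sparsity may be fixed or growing.
- Theorem 3 gives the error exponent when interference is at least comparable to noise, provided $Q^2/L\to0$ or $\infty$. It shows that (8) is sharp to first order.
- It follows that the expression in [1] is exponentially loose in some ranges, and is not an upper bound for Algorithm 1 in others.

Several ingredients come from earlier work. The run of OMP restricted to the true support is from [5], [6]. The use of orthogonal residual increments is from [6], whose Brownian motion we replace by chaining. Reducing support recovery to a Gaussian sequence model is the approach of [9] for a different estimator, and selection of the $Q$ largest observations in such models is studied in [10]. Exponential tilting is the classical method of Cramér and of Bahadur and Rao [11].

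*Notation:* $\Phi_j$ is the $j$-th column of $\Phi$, and a set used as a subscript selects columns or entries. $\|\cdot\|$ is the Euclidean or operator norm. The variables $g,g_1,g_2,\dots$ are independent standard Gaussians, and $T(t)=\Pr(g>t)$. Limits are taken as $L\to\infty$. We write $u\sim v$ for $u/v\to1$, and $u\asymp v$ when $u/v$ is bounded above and away from zero. The positive constants $c,C$ do not depend on $L$ and may change between lines.

## II. SUPPORT RECOVERY ANALYSIS IN OMP

We first recall the result of [1], then state and prove the new results, and finally compare them. The non-zero coefficients are uniform on $[a,b]$, which is $[s_{min},s_{max}]$ in [1]. Their second moment is $\nu=(a^2+ab+b^2)/3$. The noise variance is $\sigma^2$, and the SNR is $\nu/\sigma^2$.

### A. CONVENTIONAL ANALYSIS OF SUPPORT RECOVERY

The integral in [1, Theorem 2 and (21)] can be written as a probability.

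**Theorem 1 (as claimed by Lee et al. [1]):** Let the entries of $\Phi$ be independent and identically distributed (i.i.d.) with mean zero and variance $1/L$. Put $\sigma_1^2=\sigma^2+(Q-1)a^2/L$ and $\sigma_2^2=\sigma^2+Q\nu/L$. For a large system at high SNR, $P_e$ is asymptotically bounded above by

$$P_{\rm LCH}=\Pr\Big(\min_{j\in\Lambda}|a+\sigma_1g_j|\le\sigma_2\max_{k\notin\Lambda}|g_k|\Big).\tag{2}$$

The derivation replaces every residual by $\mathbf y$, sets the coefficients to $a$ in the true correlations, and treats the correlations as independent Gaussians. It therefore ignores the interference that OMP cancels, and it applies a Gaussian approximation far in the tail. We use (2) only for comparison.

### B. PROPOSED ANALYSIS OF SUPPORT RECOVERY

Put $x=a/\sigma$ and $\theta=x^2/L$. We assume the following throughout.

**(A1)** The entries of $\sqrt L\,\Phi$ are i.i.d. copies of a fixed variable $\xi$. It satisfies $\mathbb E\xi=0$, $\mathbb E\xi^2=1$, and $\mathbb Ee^{t\xi}\le e^{Kt^2}$ for some $K$ and all real $t$. We write $\mu_4=\mathbb E\xi^4$.

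**(A2)** The coefficients $s_j$, $j\in\Lambda$, are i.i.d. uniform on $[a,b]$, with $0<a<b$ fixed. The noise is $\mathcal N(\mathbf 0,\sigma^2\mathbf I)$, and $\Phi,\mathbf s,\mathbf n$ are independent.

**(A3)** For some fixed $c_0,C_0>0$,

$$L\le N\le L^{C_0},\qquad 1\le Q=o(L),\qquad \max\{c_0\log N,\,2\log Q\}\le x^2=o(L).\tag{3}$$

Three quantities enter the results. The first is the error probability of a model without interference. Let $\gamma=1-Q/L$ and $\sigma_*^2=\sigma^2/\gamma$, and set

$$Y_0=\min_{j\in\Lambda}|s_j+\sigma_*g_j|,\qquad Z_0=\sigma_*\max_{k\notin\Lambda}|g_k|.$$

The distribution function of $Y_0$ is $\Psi(z)=1-(1-F(z))^Q$, where

$$F(z)=\frac1{2(b-a)}\int_a^b\Big[\operatorname{erf}\Big(\frac{z+u}{\sigma_*\sqrt2}\Big)+\operatorname{erf}\Big(\frac{z-u}{\sigma_*\sqrt2}\Big)\Big]du.\tag{4}$$

We define

$$P_0=\Pr(Y_0\le Z_0)=\int_0^\infty\frac{\sqrt2\,(N-Q)}{\sqrt\pi\,\sigma_*}\,e^{-z^2/(2\sigma_*^2)}\Big[\operatorname{erf}\Big(\frac z{\sigma_*\sqrt2}\Big)\Big]^{N-Q-1}\Psi(z)\,dz.\tag{5}$$

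The second quantity accounts for the ensemble. With $\xi'$ an independent copy of $\xi$ and $\tau=\pm1$, let

$$M_\tau=\min_{0\le\lambda\le1}\mathbb E\exp\Big(\theta\Big[\frac{\lambda^2}2(\xi-\tau\xi')^2-\lambda\xi(\xi-\tau\xi')\Big]\Big),\qquad\kappa=e^{x^2/4}\,\frac{M_{+}^L+M_{-}^L}2.\tag{6}$$

The third is a signal-to-interference-plus-noise ratio:

$$\rho=\frac{b^2}{\sigma^2+Q\nu/L}\ \text{ if }Q^2/L\to\infty,\qquad\rho=\frac{a^2}{\sigma^2+Qa^2/L}\ \text{ otherwise}.\tag{7}$$

In both cases $\rho\asymp\min\{x^2,L/Q\}$.

**Theorem 2:** Assume (A1)–(A3). Suppose that the system is noise-limited, in the sense that

$$Q=o(L\sigma^2)\qquad\text{or}\qquad Ne^{-(1-\epsilon)\rho/2}\le P_0\ \text{ for some fixed }\epsilon\in(0,1).\tag{8}$$

Then

$$P_e=(1+o(1))\,\kappa P_0,\tag{9}$$

where

$$\log\kappa=\frac{5\mu_4-3}{64}\cdot\frac{x^4}L+O\Big(\frac{x^6}{L^2}\Big).\tag{10}$$

If also $x^2/\log L\to\infty$, then

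$$P_e\sim Q(N-Q)\,p_*\,e^{Q\theta/4}\,(M_+^L+M_-^L),\qquad p_*=\frac{2\sigma^3}{\sqrt\pi\,a^2(b-a)}.\tag{11}$$

**Theorem 3:** Assume (A1)–(A3), $Q\ge cL\sigma^2$, and that $Q^2/L$ tends to $0$ or $\infty$. Let $P_1=\min\{1,Ne^{-\rho/2}\}$. Then

$$\log P_e=\log\max\{P_0,P_1\}+o(\rho).\tag{12}$$

Moreover, fix $\epsilon>0$. If $\rho\le(2-\epsilon)\log N$, then $P_e\to1$. If $P_0\le e^{-\epsilon\rho}P_1$, then $P_e/(\kappa P_0)\to\infty$.

***Proof of Theorem 2:*** We set up the notation and state seven lemmas, which are proved in the Appendix. Their $o(\cdot)$ and $O(\cdot)$ terms are deterministic and uniform over the indices and events concerned.

The *restricted run* is Algorithm 1 with the maximum taken over the unselected indices of $\Lambda$. It does not depend on the columns outside $\Lambda$. Label its steps by the number $m=Q,\dots,1$ of unselected indices. Let $U_m$ be the unselected set, $\mathbf r_m$ the residual at that step, and $\mathbf r_0$ the final residual. Put

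$$\alpha_m=\max_{j\in U_m}|\langle\Phi_j,\mathbf r_m\rangle|,\qquad\beta_m=\max_{k\notin\Lambda}|\langle\Phi_k,\mathbf r_m\rangle|.$$

OMP succeeds if $\beta_m<\alpha_m$ for every $m$, and it fails if $\beta_m>\alpha_m$ for some $m$. Let $m_0=\lfloor\theta^{-1/4}\rfloor$, which tends to infinity. We call step $m$ *late* if $m\le m_0$, and *early* otherwise.

Let $\mathbf G=\Phi_\Lambda^T\Phi_\Lambda$ and, when it exists, $\mathbf H=\mathbf G^{-1}$. For $j\in\Lambda$, let $\psi_j$ be the corresponding column of $\Phi_\Lambda\mathbf H$, and let $\Pi_j$ be the orthogonal projection onto the range of $\Phi_{\Lambda\setminus j}$. For $k\notin\Lambda$, let $\gamma\psi_k$ be the component of $\Phi_k$ orthogonal to the range of $\Phi_\Lambda$. Define

$$\hat s_i=\langle\psi_i,\mathbf y\rangle=s_i+\langle\psi_i,\mathbf n\rangle,\qquad Y=\min_{j\in\Lambda}|\hat s_j|,\qquad Z=\max_{k\notin\Lambda}|\hat s_k|.\tag{13}$$

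Given $\Phi$, the variable $Z$ is independent of $(\mathbf s,\hat{\mathbf s}_\Lambda)$, since $\psi_j\perp\psi_k$ for $j\in\Lambda$ and $k\notin\Lambda$.

For $U=U_m$ and $\mathbf v=\Phi_U^T\mathbf r_m$, we have

$$\mathbf r_m=\mathbf r_0+\sum_{j\in U}v_j\psi_j,\qquad\hat{\mathbf s}_U=\mathbf H_{UU}\mathbf v,\qquad\|\mathbf r_m\|^2=\|\mathbf r_0\|^2+\hat{\mathbf s}_U^T(\mathbf H_{UU})^{-1}\hat{\mathbf s}_U.\tag{14}$$

The first identity expands $\mathbf r_m-\mathbf r_0$ in the basis dual to the columns of $\Phi_\Lambda$. The second holds because each $\psi_j$ with $j\in U$ is orthogonal to $\mathbf y-\mathbf r_m$. The third follows from these two.

A non-zero vector in $\mathbb R^L$ is called *flat* if its $\ell=\lceil x\sqrt L\rceil$ largest entries in magnitude carry an $o(1)$ fraction of its squared norm.

**Lemma 1:** There is an event $\mathcal G$ determined by $\Phi$, and an event $\mathcal H$ determined by $(\Phi_\Lambda,\mathbf n)$, each of probability $1-O(e^{-x^2})$, with the following properties.

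(i) On either event, $\|\mathbf G-\mathbf I\|=o(1)$.

(ii) On $\mathcal G$, $\gamma\langle\psi_i,\psi_j\rangle=1_{\{i=j\}}+O(\sqrt\theta)$ for all $i,j$. Also $\langle\Phi_k,\psi_j\rangle=O(\sqrt\theta)$ for $j\in\Lambda$ and $k\notin\Lambda$.

(iii) On $\mathcal H$, $\|\mathbf r_0\|^2\sim L\sigma^2$ and $\max_{j\in\Lambda}|\hat s_j|=O(1)$. For every $U\subseteq\Lambda$ of size $m>m_0$,

$$\|\hat{\mathbf s}_U-\mathbf s_U\|\le\big(\sigma\sqrt{2\log(Q/m)}+o(1)\big)\sqrt m.\tag{15}$$

(iv) On $\mathcal H$, every $\mathbf r_m$ is flat.

**Lemma 2:** Let $\mathbf X\in\mathbb R^L$ have i.i.d. entries distributed as $\xi$. Let $\mathbf z_0,\dots,\mathbf z_p$ be deterministic vectors with $\langle\mathbf z_i-\mathbf z_j,\mathbf z_j\rangle=0$ for $i>j$.

(i) For $t>0$, $\Pr(\max_i|\langle\mathbf X,\mathbf z_i-\mathbf z_0\rangle|>t)\le C\exp(-ct^2/\|\mathbf z_p-\mathbf z_0\|^2)$.

(ii) If $\mathbf u$ is a flat unit vector, $t\to\infty$, and $t=O(x)$, then $\Pr(|\langle\mathbf X,\mathbf u\rangle|>t)=e^{-(1+o(1))t^2/2}$.

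(iii) For such $t$, suppose that all $\mathbf z_i$ are flat and $\log(\|\mathbf z_p\|/\|\mathbf z_0\|)=O(t^2)$. Then $\Pr(\max_i|\langle\mathbf X,\mathbf z_i\rangle|/\|\mathbf z_i\|\ge t)\le e^{-(1-o(1))t^2/2}$.

**Lemma 3 (late steps):** There is $\delta=O(\theta^{1/4})$ such that the following hold on $\mathcal G\cap\mathcal H$ for every late step $m$.

(i) If $\beta_m\ge\alpha_m$, then $|\hat s_i|\le Z+\delta$ for all $i\in U_m$.

(ii) If the restricted run selects $j$ at step $m$, then $|\hat s_i|\le|\hat s_j|+\delta$ for all $i\in U_m$. If also $|\hat s_j|<Z-\delta$, then OMP fails.

**Lemma 4 (early steps):** Let $Q>m_0$ and $q_0=\sqrt{2\log(Q/m_0)}$. On $\mathcal H$, every early step has $\alpha_m\ge a-\sigma q_0-o(1)$. If $\rho\ge c\log N$, then with $\rho'=\min\{(x-q_0)^2,\rho\}$,

$$\Pr(\beta_m\ge\alpha_m\text{ for some }m>m_0)\le Ne^{-(1-o(1))\rho'/2}+O(e^{-x^2}).\tag{16}$$

The next lemma shows that interference rarely causes an index with small $|\hat s_j|$ to be selected early. This is needed for the matching lower bound.

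**Lemma 5:** Let $m_0<Q=O(L\sigma^2)$ and fix $\eta>0$. There are $c_\eta>0$ and events $\mathcal B_j$, $j\in\Lambda$, with $\Pr(\mathcal B_j\cap\mathcal G)\le Ce^{-c_\eta x^2}$ and the following properties. Given $\Phi\in\mathcal G$ and $\mathbf s$, the event $\mathcal B_j$ is independent of $(\hat s_j,Z)$. On $(\mathcal G\cap\mathcal H)\setminus\mathcal B_j$, if $|\hat s_j|\le a-\sigma q_0-2\eta$, then the restricted run selects $j$ at a late step.

**Lemma 6:** Let $x^2=O(\log L)$. Fix a sufficiently large constant $z_1>b$, and let $\bar Z$ be $Z$ clipped to $[\sigma,z_1]$. Then $P_0\ge e^{-x^2/2-o(x^2)}$. Uniformly in $\Phi\in\mathcal G$, $z\in[\sigma,z_1]$, and $|t|\le\delta$:

(i) $\Pr(Y\le z+t\mid\Phi)\sim\Psi(z)$ and $\Pr(Z>z\mid\Phi)\sim\Pr(Z_0>z)$.

(ii) $\Pr(Y\le Z+t\mid\Phi)\sim\mathbb E[\Psi(\bar Z)\mid\Phi]\sim P_0$.

(iii) $\Pr(|\hat s_j|\le z\mid\Phi,\mathbf s)\le Cx^2F(z)$ for $j\in\Lambda$.

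**Lemma 7:** The expansion (10) holds without assumption (8). For $j\in\Lambda$, $k\notin\Lambda$, and $\tau=\pm1$, let

$$\mathcal A_{jk}^\tau=\{\langle\Phi_j-\tau\Phi_k,(\mathbf I-\Pi_j)\mathbf y\rangle\le0\}.$$

If $Q=O(L\sigma^2)$, then $\Pr(\mathcal A_{jk}^\tau\cap\mathcal G)\sim p_*e^{Q\theta/4}M_\tau^L$.

We now show that, whenever $Q=O(L\sigma^2)$,

$$(1-o(1))\kappa P_0\le P_e\le(1+o(1))\kappa P_0+R,\tag{17}$$

where $R=Ne^{-(1-o(1))\rho/2}$, and where $R$ can be replaced by $0$ if $Q=o(L\sigma^2)$.

It suffices to argue along subsequences, keeping the definition of $\rho$ unchanged. We may therefore assume that $x^2/\log L$ is bounded or tends to infinity, and that either $Q\le m_0$ throughout or $Q>m_0$ throughout.

If $Q\le m_0$, there are no early steps. Otherwise Lemma 4 applies, because $\rho\asymp x^2$. The early steps then contribute at most

$$R_0+R+O(e^{-x^2}),\qquad R_0=Ne^{-(1-o(1))(x-q_0)^2/2}.$$

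If $Q=o(L\sigma^2)$, then $\rho\ge(1-o(1))x^2$, so $R$ is absorbed in $R_0$.

*Case 1: $x^2=O(\log L)$.* Here $\kappa\to1$ and $e^{-x^2}=o(P_0)$. By Lemmas 3(i) and 6(ii), the late steps contribute at most $(1+o(1))P_0$. If $Q\le m_0$, Lemma 3(ii) shows that $Y<Z-\delta$ forces failure on $\mathcal G\cap\mathcal H$, and (17) follows.

Suppose now that $Q>m_0$, and put $q=\sqrt{2\log Q}\le x$. Since $q^2-q_0^2=2\log m_0\ge cx^2$, we can fix $\eta>0$ with $\sigma(q-q_0)\ge4\eta$. Fix $0<\eta'<\min\{\eta,ac_\eta/2\}$ and set $h=a-\sigma q+\eta'$. Then

$$\eta'\le h\le a-\sigma q_0-3\eta.$$

Gaussian tail estimates give $\log F(h)=-(a-h)^2/(2\sigma^2)+o(x^2)$. Hence

$$QF(h)\to\infty,\qquad QF(h)\le e^{(\eta'/a+o(1))x^2}.$$

In particular, $\Psi(h)\to1$ and $P_0\ge(1-o(1))\Pr(Z_0>h)$.

For the upper bound, pass to a further subsequence. If $NT(h/\sigma_*)\to\infty$, then $P_0\to1$ and the bound is trivial. If $NT(h/\sigma_*)$ is bounded, then $\Pr(Z_0>h)=Ne^{-h^2/(2\sigma^2)+o(x^2)}$. Since $x-q_0\ge(h+3\eta)/\sigma$, we get $R_0=o(P_0)$, as required.

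For the lower bound, work on $\mathcal G\cap\mathcal H$. By Lemmas 5 and 3(ii), OMP fails if $Y<Z-\delta$, $Y\le h$, and $\mathcal B_j$ does not occur for the index $j$ attaining $Y$. The first of these events has probability $(1+o(1))P_0$. The second requirement removes only $o(P_0)$, since

$$\Pr(h<Y<Z\mid\Phi)\le\Pr(Y>h\mid\Phi)\Pr(Z>h\mid\Phi)=o(1)\Pr(Z_0>h).$$

For the third, note that $\min\{1,QF(z)\}\le2\Psi(z)$, so $QF(z)\le2QF(h)\Psi(z)$ for $z\le h$. Lemma 6 then gives

$$Q\Pr\big(|\hat s_j|\le\min\{Z,h\}\mid\Phi,\mathbf s\big)\le Cx^2QF(h)\,\mathbb E[\Psi(\bar Z)\mid\Phi]\le Cx^2QF(h)P_0.$$

By the conditional independence in Lemma 5,

$$\sum_{j\in\Lambda}\Pr\big(\mathcal G\cap\mathcal B_j\cap\{|\hat s_j|\le\min\{Z,h\}\}\big)\le Cx^2QF(h)e^{-c_\eta x^2}P_0=o(P_0).$$

This proves (17) in Case 1.

*Case 2: $x^2/\log L\to\infty$.* Now $N=e^{o(x^2)}$. If there are early steps, then $q_0=o(x)$ and $R_0=e^{-x^2/2+o(x^2)}$. Call a probability *negligible* if it is $O(e^{-(1/4+c)x^2})$.

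For $j\in\Lambda$ and $k\notin\Lambda$,

$$(\mathbf I-\Pi_j)\Phi_j=\frac{\psi_j}{H_{jj}},\qquad(\mathbf I-\Pi_j)\Phi_k=\gamma\psi_k+\langle\Phi_k,\psi_j\rangle\frac{\psi_j}{H_{jj}}.\tag{18}$$

On $\mathcal G$, the event $\mathcal A_{jk}^\tau$ therefore reads $(1+o(1))\hat s_j\le\tau\hat s_k$, with a coefficient that depends only on $\Phi$. Given $\Phi\in\mathcal G$ and $\mathbf s$, any fixed number of the $\hat s_i$ are jointly Gaussian, with means $s_i$ and covariance $\sigma^2(\mathbf I+o(1))$. The following events thus have negligible probability on $\mathcal G$, even after summing over all choices of indices.

1. Some $\hat s_j\le0$ with $j\in\Lambda$, or $Z>0.8a$. The exponents are $x^2/2$ and $0.32x^2$.
2. Two distinct $i,j\in\Lambda$ have $|\hat s_i|,|\hat s_j|\le Z+o(1)$. Then $\hat s_i+\hat s_j\pm2\hat s_k\le o(1)$ for some $k\notin\Lambda$. This combination has mean at least $2a$ and variance $(6+o(1))\sigma^2$, which gives the exponent $x^2/3$.
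3. Two distinct events $\mathcal A_{jk}^\tau$ occur. Adding their inequalities gives a combination with mean at least $(2-o(1))a$ and variance at most $(6+o(1))\sigma^2$.
4. Some $j\in\Lambda$ has $|\hat s_j|\le Z+o(1)$ and $\mathcal B_j$ occurs, where $\eta=a/20$. The first condition has conditional probability at most $e^{-x^2/4+o(x^2)}$, and Lemma 5 supplies the factor $Ce^{-c_\eta x^2}$. This event is omitted if $Q\le m_0$.

Work on $\mathcal G\cap\mathcal H$, outside these events. If $\beta_m\ge\alpha_m$ at a late step, then Lemma 3(i) and item 2 force $m=1$. Since $\mathbf r_1=(\mathbf I-\Pi_j)\mathbf y$ when $U_1=\{j\}$, some $\mathcal A_{jk}^\tau$ occurs.

Conversely, suppose that $\mathcal A_{jk}^\tau$ occurs. Then $0<\hat s_j\le Z+o(1)\le0.8a+o(1)$. By item 4 and Lemma 5, $j$ is selected late. By item 2 and Lemma 3(ii), it is selected last. Hence $\beta_1>\alpha_1$ almost surely, and OMP fails.

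Bonferroni's inequalities and item 3 now show that $P_e$ differs from $\sum_{j,k,\tau}\Pr(\mathcal A_{jk}^\tau\cap\mathcal G)$ by a negligible term plus a term in $[0,R]$. By Lemma 7, the sum is asymptotic to the right side of (11). That quantity is $e^{-x^2/4+o(x^2)}$, so it dominates the negligible terms.

It remains to evaluate $P_0$. Mills' ratio gives, whenever $W\to1/\sqrt2$,

$$\frac1{b-a}\int_a^bT(uW/\sigma)\,du\sim\frac\sigma{(b-a)W}\cdot\frac{e^{-x^2W^2/2}}{\sqrt{2\pi}\,x^2W^2}\sim p_*e^{-x^2W^2/2}.\tag{19}$$

Apply the estimates in items 1 and 3 to the events $\{s_j+\sigma_*g_j\le\tau\sigma_*g_k\}$, and use (19) with $W^2=\gamma/2$. For any $Q=o(L)$ in Case 2, this yields

$$P_0\sim2Q(N-Q)\,p_*\,e^{-x^2/4+Q\theta/4}.\tag{20}$$

So the right side of (11) is asymptotic to $\kappa P_0$, and (17) holds in Case 2.

*Completion.* If $Q=o(L\sigma^2)$, then (17) is (9). Under the second condition in (8),

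$$\rho\ge2\log(N/P_0)\ge cx^2.$$

The last inequality follows from $N\ge L$ in Case 1, and from (20) in Case 2. Since $\rho=O(L/Q)$, we get $Q=O(L\sigma^2)$, so (17) applies. Also $R\le e^{-cx^2}P_0=o(\kappa P_0)$, because $\kappa=e^{o(x^2)}$. This proves (9), and (20) gives (11). ∎

***Proof of Theorem 3:*** The assumptions give $Q/m_0\to\infty$, $\rho\asymp L/Q\to\infty$, and $\rho=O(x^2)$.

We start with the lower bound. On $\mathcal H$, (15) with $U=\Lambda$ and (14) give, uniformly in $m$,

$$\|\mathbf r_m\|^2=\|\mathbf r_0\|^2+\|\mathbf s_{U_m}\|^2+o(Q).$$

Choose an integer $p=o(Q)$ large enough that this error term is $o(p)$. The first $p$ steps lower the squared residual norm by at most $p\|\mathbf s\|_\infty^2+o(p)$. Step $m$ lowers it by at least $\alpha_m^2/\max_{j\in\Lambda}\|\Phi_j\|^2$. One of the first $p$ steps therefore satisfies

$$\alpha_m\le\|\mathbf s\|_\infty+o(1),\qquad\|\mathbf r_m\|^2\ge(1-o(1))(L\sigma^2+\|\mathbf s\|^2).$$

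Apply Lemma 2(ii) at that step to the $N-Q$ independent columns outside $\Lambda$. On $\mathcal H$, we obtain

$$\Pr(\hat\Lambda\ne\Lambda\mid\Phi_\Lambda,\mathbf s,\mathbf n)\ge1-\exp\big(-(N-Q)e^{-(1+o(1))\rho_{\mathbf s}/2}\big),\qquad\rho_{\mathbf s}=\frac{\|\mathbf s\|_\infty^2}{\sigma^2+\|\mathbf s\|^2/L}.\tag{21}$$

If $Q^2/L\to\infty$, then $\rho_{\mathbf s}\le(1+o(1))\rho$ with probability tending to one. If $Q^2/L\to0$, fix a small $\eta>0$. All coefficients are at most $a+\eta$ with probability $e^{-O(Q)}=e^{-o(\rho)}$, independently of $\mathcal H$, and then $\rho_{\mathbf s}\le(1+\eta/a)^2\rho$. Letting $\eta\to0$, we conclude in both cases that $P_e\ge P_1e^{-o(\rho)}$.

If $\rho\le(2-\epsilon)\log N$, then $Q\ge cL/\log L$. So $Q^2/L\to\infty$, and (21) gives $P_e\to1$.

To finish (12), we may assume that $\rho\ge\log N$ and pass to subsequences. If $Q=O(L\sigma^2)$, then $\kappa=e^{o(\rho)}$, and (17) supplies the remaining bounds. If $Q/(L\sigma^2)\to\infty$, then $\rho=o(x^2)$ and we are in Case 2. By (20), Lemma 3(i), and a Gaussian union bound, both $P_0$ and the contribution of the late steps are at most $e^{-x^2/4+o(x^2)}=o(P_1)$. Lemma 4, with $\rho'=\rho$, then gives $P_e\le P_1e^{o(\rho)}$.

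The last assertion follows from (12) whenever $\kappa=e^{o(\rho)}$. This covers Case 1 and the case $\rho\asymp x^2$. In Case 2 with $\rho=o(x^2)$, we have $\kappa P_0=e^{-x^2/4+o(x^2)}$, while $P_e\ge e^{-O(\rho)}$. ∎

### C. DISCUSSIONS ON ANALYSIS

*Dependence on the ensemble.* For symmetric Bernoulli entries, the expectation in (6) is $(1+e^{2\theta(\lambda^2-\lambda)})/2$. For Gaussian entries, it is $[1+2\theta\lambda-(2\theta+\theta^2)\lambda^2]^{-1/2}$. Minimizing over $\lambda$ gives

$$\kappa_{\rm Bern}=\cosh^L(\theta/4),\qquad\kappa_{\rm Gauss}=e^{x^2/4}\Big(\frac{2+\theta}{2+2\theta}\Big)^{L/2}.\tag{22}$$

Within the range of Theorem 2, all ensembles have asymptotically equal error probabilities when the SNR is $o(\sqrt L)$. From SNR of order $\sqrt L$ onward, the fourth moment matters. We always have $\mu_4\ge1$, with equality only for symmetric Bernoulli entries. When $x^4/L\to\infty$, that ensemble therefore beats every other fixed sub-Gaussian ensemble by an unbounded factor. Against the Gaussian ensemble, the factor is $\exp((5/32+o(1))x^4/L)$.

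*The boundary of the noise-limited regime.* Let $x^2/\log L\to\infty$. By (20), the second condition in (8) says that $\rho/x^2$ exceeds $1/2$ by a fixed margin. The boundary is thus

$$\frac{Q\cdot{\rm SNR}}L=\frac\nu{a^2}\quad(Q^2/L\to0),\qquad\frac{Q\cdot{\rm SNR}}L=\frac{2b^2}{a^2}-1\quad(Q^2/L\to\infty).\tag{23}$$

The values differ because, for small $Q$, a signal with nearly equal coefficients is likely enough to determine the interference exponent.

*Comparison with Theorem 1.* Let $x^2/\log L\to\infty$ and $Q=O(L\sigma^2)$. Bounding (2) above by a union bound, and below by a single pair $(j,k)$, gives

$$\log P_{\rm LCH}=-\frac{a^2}{2(\sigma_1^2+\sigma_2^2)}+O(\log L).$$

Suppose that $Q/(L\sigma^2)\to\omega>0$ and (8) holds. The exponent of $P_{\rm LCH}$ is then $x^2/(4+2\omega(a^2+\nu))$, whereas that of $P_e$ is $x^2/4$. So (2) is too large by a factor exponential in the SNR.

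Suppose instead that $Q$ is fixed and $x^4/(L\log L)\to\infty$. Then

$$\log\frac{P_e}{P_{\rm LCH}}=\Big[\frac{5\mu_4-3}{64}-\frac{Q-1+Q\nu/a^2}8+o(1)\Big]\frac{x^4}L.$$

This tends to $+\infty$ when $\mu_4$ is large enough. An example is the symmetric unit-variance law on $\{0,\pm p^{-1/2}\}$ with small fixed $p$, for which $\mu_4=1/p$. Hence (2) is not an upper bound for Algorithm 1 for every ensemble, even among bounded ones.

The derivation in [1] rescales the columns in its correlations, although its Algorithm 1 does not. Our results concern the algorithm as stated. For Bernoulli matrices, the two selection rules coincide.

## III. NUMERICAL RESULTS

This section evaluates the asymptotic formulas and reports no simulations. We take $L=1024$ and $a/b=0.7$, as in [1]. Table 1 lists the factors in (22).

**TABLE 1.** The ensemble factor $\kappa$ for $L=1024$ and $a/b=0.7$.

| SNR | $x^2$ | Bernoulli | Gaussian |
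|---|---|---|---|
| 18 dB | 42.4 | 1.06 | 1.37 |
| 21 dB | 84.5 | 1.24 | 3.42 |
| 24 dB | 168.6 | 2.38 | 101 |

The two factors differ by about 30% at 18 dB, and by a factor of about 42 at 24 dB. For the same ratio $a/b$, the two boundary values in (23) are $1.49$ and $3.08$.

## IV. CONCLUSION

Under (A1)–(A3), we found the support recovery error probability of OMP up to a factor $1+o(1)$ in the noise-limited regime, including its dependence on the entry distribution. When $Q^2/L$ tends to zero or infinity, we also found the error exponent beyond that regime and the first-order location of its boundary.

The analysis does not give the prefactor when interference dominates, or the sharp boundary when $Q^2\asymp L$. It also does not cover heavy-tailed entries or an SNR of order $L$ or higher.

## APPENDIX

We use the following published facts. The constants in (F1)–(F3) depend only on $K$, and $t>0$ is arbitrary.

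**(F1)** [12, Theorems 4.4.5 and 4.6.1] Let $\mathbf A$ be an $n\times p$ matrix of i.i.d. copies of $\xi$, and put $d=(\sqrt p+t)/\sqrt n$. Each of the bounds $\|\mathbf A\|\le C(\sqrt n+\sqrt p+t)$ and $\|\mathbf A^T\mathbf A/n-\mathbf I\|\le C\max\{d,d^2\}$ holds with probability at least $1-2e^{-t^2}$.

**(F2)** (Hanson–Wright [12, Theorem 6.2.1]) For a vector $\mathbf X$ of i.i.d. copies of $\xi$ and a fixed matrix $\mathbf A$,

$$\Pr(|\mathbf X^T\mathbf A\mathbf X-\operatorname{tr}\mathbf A|>t)\le2\exp\big(-c\min\{t^2/\|\mathbf A\|_F^2,\ t/\|\mathbf A\|\}\big).$$

**(F3)** (Dudley [12, Theorem 8.1.6]) Let $S$ be a finite set of vectors with diameter $\Delta$ and covering numbers $\mathcal C(u)$. With probability at least $1-2e^{-t^2}$,

$$\max_{\mathbf z,\mathbf z'\in S}|\langle\mathbf X,\mathbf z-\mathbf z'\rangle|\le C\Big(\int_0^\Delta\sqrt{\log\mathcal C(u)}\,du+t\Delta\Big).$$

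**(F4)** A standard Gaussian vector in $\mathbb R^m$ has norm at most $\sqrt m+t$ with probability at least $1-e^{-t^2/2}$.

**(F5)** [13] The empirical distribution function of $Q$ i.i.d. variables is uniformly within $t$ of the true one with probability at least $1-2e^{-2Qt^2}$.

### A. PROOF OF LEMMA 1

Part (i) is (F1) with $t=x$. We include this event in both $\mathcal G$ and $\mathcal H$.

For (ii), take distinct $i,j\le N$, and project $\Phi_i$ and $\Phi_j$ orthogonally to the range of $\Phi_{\Lambda\setminus\{i,j\}}$. Condition on the latter matrix and apply (F2) with $t=Cx\sqrt L$. Since $\log N=O(x^2)$, a large $C$ permits a union bound over all pairs. Together with (i), this shows that every resulting $2\times2$ Gram matrix is $\gamma\mathbf I+O(\sqrt\theta)$, outside probability $O(e^{-x^2})$.

For $i,j\notin\Lambda$, this is the claim. For $i,j\in\Lambda$, the inverse of that Gram matrix is the corresponding block of $\mathbf H$, and $H_{ij}=\langle\psi_i,\psi_j\rangle$. For $j\in\Lambda$ and $i\notin\Lambda$, use $\psi_j=(\mathbf I-\Pi_j)\Phi_j/\|(\mathbf I-\Pi_j)\Phi_j\|^2$ and $\psi_i\perp\psi_j$.

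For (iii), condition on a matrix $\Phi_\Lambda$ satisfying (i). The variables $\|\mathbf r_0\|^2/\sigma^2$ and $\|\mathbf n-\mathbf r_0\|^2/\sigma^2$ are chi-squared with $L-Q$ and $Q$ degrees of freedom. Outside probability $O(e^{-x^2})$, they are $(1+o(1))L$ and $o(L)$.

Next, $\hat{\mathbf s}_\Lambda-\mathbf s_\Lambda$ has law $\mathcal N(\mathbf 0,\sigma^2\mathbf H)$. Apply (F4) with $t^2=2m\log(eQ/m)+2\log Q+2x^2$ to every set $U$ of every size $m$. Outside probability $e^{-x^2}$,

$$\|\hat{\mathbf s}_U-\mathbf s_U\|\le(1+o(1))\,\sigma\big(\sqrt{2m\log(Q/m)}+3\sqrt m+2x\big).$$

Since $\sigma\sqrt{2\log Q}\le\sigma x=a$, this gives (15). The case $m=1$ gives $\max_{j\in\Lambda}|\hat s_j|=O(1)$.

For (iv), note that $\ell=o(L)$, so $t^2=\log\binom L\ell+x^2=o(L)$. Apply (F1) and (F4) to all sets of $\ell$ rows. Outside probability $O(e^{-x^2})$, every such row submatrix of $\Phi_\Lambda$ has norm $o(1)$, and every such subvector of $\mathbf n$ has norm $o(\sigma\sqrt L)$. The latter bound then also holds for $\mathbf r_0$.

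Finally, $\mathbf r_m=\mathbf r_0+\Phi_\Lambda\mathbf w$ with orthogonal summands, so $\|\mathbf r_0\|\le\|\mathbf r_m\|$ and $\|\mathbf w\|\le2\|\mathbf r_m\|$. Hence $\mathbf r_m$ is flat, whatever the value of $\mathbf s$. ∎

### B. PROOF OF LEMMA 2

(i) We have $\|\mathbf z_i-\mathbf z_j\|^2=\big|\|\mathbf z_i\|^2-\|\mathbf z_j\|^2\big|$. With $\Delta=\|\mathbf z_p-\mathbf z_0\|$, the covering numbers are therefore at most $1+\Delta^2/u^2$. The integral in (F3) is $O(\Delta)$, which gives the claim.

(ii) Let $\mathbf u'$ be $\mathbf u$ with its $\ell$ largest entries set to zero. Then $\|\mathbf u-\mathbf u'\|\to0$ and $t\|\mathbf u'\|_\infty\le t/\sqrt\ell\to0$. A Taylor expansion gives

$$\log\mathbb Ee^{h\langle\mathbf X,\mathbf u'\rangle}=(1+o(1))h^2/2\qquad\text{for }h=O(t).$$

By (A1), the removed entries add only $o(h^2)$. Chernoff's inequality gives the upper bound.

For the lower bound, fix $\eta>0$ and tilt by $e^{h\langle\mathbf X,\mathbf u'\rangle}$ with $h=(1+\eta)t$. Under the tilted law, $\langle\mathbf X,\mathbf u'\rangle$ has mean $(1+o(1))h$ and variance $1+o(1)$. It therefore lies in $[t+1,(1+2\eta)t]$ with probability tending to one. Under the original law, this event has probability at least $e^{-(1+O(\eta))t^2/2}$. The independent variable $\langle\mathbf X,\mathbf u-\mathbf u'\rangle$ has variance $o(1)$, so it lies in $(-1,1)$ with probability tending to one. Now let $\eta\to0$.

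(iii) Fix $\eta,\eta'>0$. Split the sequence into $O(t^2)$ blocks, within each of which $\|\mathbf z_i\|^2$ varies by a factor of at most $1+\eta'$. In each block, apply (ii) to the first vector and (i) to the increments. The probability for one block is at most

$$e^{-(1-o(1))(1-\eta)^2t^2/2}+Ce^{-c\eta^2t^2/\eta'}.$$

Take $\eta'=c\eta^2$, sum over the blocks, and let $\eta\to0$. ∎

### C. PROOF OF LEMMA 3

Let $U=U_m$. By Lemma 1(ii), the absolute row sums of $\gamma\mathbf H_{UU}-\mathbf I$ are $O(m_0\sqrt\theta)=O(\theta^{1/4})$. The second identity in (14) then gives $\|\mathbf v\|_\infty=O(1)$ and $v_j=\gamma\hat s_j+O(\theta^{1/4})$. For $k\notin\Lambda$, the first identity gives

$$\langle\Phi_k,\mathbf r_m\rangle=\gamma\hat s_k+\sum_{j\in U}v_j\langle\Phi_k,\psi_j\rangle=\gamma\hat s_k+O(\theta^{1/4}).$$

Thus every unselected index $i$ has correlation $\gamma\hat s_i+O(\theta^{1/4})$. Both assertions follow. ∎

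### D. PROOF OF LEMMA 4

Work on $\mathcal H$, with $m>m_0$ and $U=U_m$. By (14), (15), and $\|(\mathbf H_{UU})^{-1}-\mathbf I\|=o(1)$,

$$\|\mathbf v-\mathbf s_U\|\le\big(\sigma\sqrt{2\log(Q/m)}+o(1)\big)\sqrt m,\qquad\|\mathbf r_m\|^2\sim L\sigma^2+\|\hat{\mathbf s}_U\|^2.\tag{24}$$

Hence $\alpha_m\ge\|\mathbf v\|/\sqrt m\ge a-\sigma q_0-o(1)$.

We also have $x-q_0\ge cx$. Indeed, if $x^2\ge4\log L$, then $q_0^2\le x^2/2$. Otherwise $x^2-q_0^2\ge2\log m_0\ge cx^2$.

Put $\Gamma_m=L\alpha_m^2/\|\mathbf r_m\|^2$. We show that $\Gamma_m\ge(1-o(1))\rho'$ for all early steps, outside an event for $\mathbf s$ of probability $O(e^{-\rho})$. Fix a small $\eta>0$.

*Steps with $m\le\eta Q$.* By (24),

$$\Gamma_m\ge(1-o(1))\frac{(a-\sigma q_0)^2}{\sigma^2+C\eta Q/L}.$$

If $C\eta Q/L\le\sqrt\eta\,\sigma^2$, this is at least $(1-o(1))(x-q_0)^2/(1+\sqrt\eta)$. Otherwise it is at least $cL/(\sqrt\eta\,Q)$, which exceeds $\rho$ for small $\eta$.

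*Steps with $m>\eta Q$.* Both $\|\mathbf v-\mathbf s_U\|$ and $\|\hat{\mathbf s}_U-\mathbf s_U\|$ are now $o(\sqrt m)$. So there is $u\in[a,b]$ with $u\le\alpha_m+o(1)$ such that $s_j\le u$ for all but $o(m)$ indices of $U$. It follows that

$$\Gamma_m\ge(1-o(1))\frac{u^2}{V(u)},\qquad V(u)=\sigma^2+\frac1L\sum_{j\in\Lambda}s_j^2\,1_{\{s_j\le u\}}.$$

We always have $V(u)/u^2\le\sigma^2/a^2+Q/L$, which settles the second case of (7).

If $Q^2/L\to\infty$, apply (F5) with $t=(L/Q^2)^{1/4}$. Outside probability $2e^{-2\sqrt L}=O(e^{-\rho})$, we have uniformly in $u$

$$\frac{V(u)}{u^2}=wu+\frac{\sigma^2-wa^3}{u^2}+o(Q/L),\qquad w=\frac Q{3L(b-a)}.$$

The explicit function on the right is convex if $\sigma^2\ge wa^3$, and increasing otherwise. Its maximum on $[a,b]$ is thus attained at an endpoint, where its values are $1/x^2$ and $1/\rho$. Since $Q/L=O(1/\rho)$, we again get $\Gamma_m\ge(1-o(1))\rho'$. Letting $\eta\to0$ proves the claim about $\Gamma_m$.

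Finally, condition on $(\Phi_\Lambda,\mathbf s,\mathbf n)$. The residuals are flat and satisfy the orthogonality hypothesis of Lemma 2. Also $\|\mathbf r_Q\|^2/\|\mathbf r_0\|^2=O(x^2)$ and $c\log N\le\rho'\le x^2$. Apply Lemma 2(iii) with $t^2=(1-o(1))\rho'$, and sum over $k\notin\Lambda$. This gives (16), whose first term absorbs $O(e^{-\rho})$. ∎

### E. PROOF OF LEMMA 5

Run the restricted algorithm on the columns $\Lambda\setminus j$ with data $\Pi_j\mathbf y$. Denote its residuals by $\mathbf z_{Q-1},\dots,\mathbf z_0=\mathbf 0$, and define

$$\mathcal B_j=\Big\{\max_i|\langle\Phi_j,\mathbf z_i\rangle|>\eta\Big\}.$$

Given $(\Phi,\mathbf s)$, this event depends only on $\Pi_j\mathbf n$. The vectors $\psi_j$ and $\psi_k$, $k\notin\Lambda$, are orthogonal to the range of $\Pi_j$. This proves the independence.

Until it selects $j$, the original restricted run makes the same choices as this run. Its residual at the step that selects $j$ is therefore $\mathbf z_i+(\mathbf I-\Pi_j)\mathbf y$ for some $i$. By (18), on $(\mathcal G\cap\mathcal H)\setminus\mathcal B_j$ that step has

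$$\alpha_m\le\eta+|\hat s_j|/H_{jj}\le\eta+|\hat s_j|+o(1).$$

If $|\hat s_j|\le a-\sigma q_0-2\eta$, Lemma 4 shows that the step is not early.

To bound the probability, let $\mathcal B_j'$ be the same event for the data $\mathbf y'=\Phi_{\Lambda\setminus j}\mathbf s_{\Lambda\setminus j}+\Pi_j\mathbf n$. The residuals of this run are independent of $\Phi_j$. By (F1) and (F4), $\|\mathbf y'\|^2\le CQ$ outside probability $O(e^{-x^2})$. Lemma 2(i) and $L/Q\ge cx^2$ give

$$\Pr(\mathcal B_j')\le Ce^{-c\eta^2L/Q}+O(e^{-x^2})\le Ce^{-c'x^2},$$

with $c'>0$ depending on $\eta$.

Given $(\Phi,\mathbf s)$, the Gaussian vectors $\Pi_j\mathbf y$ and $\mathbf y'$ differ by the shift $s_j\Pi_j\Phi_j$. Their likelihood ratio has second moment $\exp(s_j^2\|\Pi_j\Phi_j\|^2/\sigma^2)$. On $\mathcal G$ this is $e^{o(x^2)}$, because $\|\Pi_j\Phi_j\|^2=G_{jj}-1/H_{jj}=o(1)$. The Cauchy–Schwarz inequality yields

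$$\Pr(\mathcal B_j\cap\mathcal G)\le e^{o(x^2)}\Pr(\mathcal B_j')^{1/2}\le Ce^{-c_\eta x^2}.\qquad∎$$

### F. PROOF OF LEMMA 6

We start with an elementary fact. Consider $n$ events such that, for each fixed $d$, all intersections of $d$ distinct events have probability $(1+o(1))p^d$ uniformly. Then their union has probability $(1+o(1))(1-(1-p)^n)$.

To see this, pass to a subsequence. If $np\to0$, use the first two Bonferroni inequalities. If $np\to\infty$, use Chebyshev's inequality. If $np$ has a finite positive limit, compare the Bonferroni sums with those of independent events. Their $d$-th terms are at most $(np)^d/d!$, so the truncation error vanishes as the order grows.

For $\Phi\in\mathcal G$, any $d$ of the variables $\langle\psi_i,\mathbf n\rangle/\sigma_*$ have covariance $\mathbf I+O(\sqrt\theta)$. Since $x^2\sqrt\theta\to0$, their density is $1+o(1)$ times the standard Gaussian density on every ball of radius $O(x)$.

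An intersection of events $\{|\hat s_j|\le z+t\}$, $j\in\Lambda$, lies in such a ball. Averaging over $\mathbf s$ shows that its probability is $(1+o(1))F(z+t)^d$. For the events $\{|\hat s_k|>z\}$, $k\notin\Lambda$, we have $p=2T(z/\sigma_*)\ge e^{-Cx^2}$. The complement of a sufficiently large ball of radius $O(x)$ has probability $o(p^d)$ under both laws. The elementary fact therefore applies to both families.

On a bounded interval, shifting the $\mathcal N(0,\sigma_*^2)$ density by $O(\sigma^2)$ changes it by at most a constant factor. This has two consequences. First,

$$|F(z+t)-F(z)|\le C|t|\sigma^{-2}F(z)=o(F(z)),$$

since $\delta x^2\to0$. This completes (i). Second, restricting (4) to $u\in[a,a+\sigma^2]$ gives $\Pr(|a+\sigma_*g|\le z)\le Cx^2F(z)$. As $\Pr(|u+\sigma_*g|\le z)$ decreases in $u>0$, the density comparison gives (iii).

Next, $\Pr(Z_0>\sigma)\to1$. Hence $P_0\ge(1-o(1))\Psi(\sigma)\ge(1-o(1))F(\sigma)\ge e^{-x^2/2-o(x^2)}$.

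For (ii), choose $z_1$ so that $Z_0$, and $Z$ given $\Phi\in\mathcal G$, exceed $z_1$ with probability at most $e^{-x^2}$. By (i), each is below $\sigma$ with probability $o(1)$. By independence, clipping $Z$ and $Z_0$ changes the probabilities in (ii) by at most $e^{-x^2}+o(\Psi(\sigma))=o(P_0)$. Finally, (i) gives

$$\Pr(Y\le\bar Z+t\mid\Phi)\sim\mathbb E[\Psi(\bar Z)\mid\Phi]=\Psi(\sigma)+\int_\sigma^{z_1}\Pr(Z>z\mid\Phi)\,d\Psi(z).$$

Replacing $Z$ by $Z_0$ in the integral changes the last expression by a factor $1+o(1)$, and the result is $(1+o(1))P_0$. ∎

### G. PROOF OF LEMMA 7

*Expansion of $M_\tau$.* Let $f_\lambda(u,u')=\lambda^2(u-u')^2/2-\lambda u(u-u')$, evaluated at $(\xi,\tau\xi')$. For $\lambda\in[0,1]$, both $|f_\lambda|$ and $|\partial_\lambda f_\lambda|$ are at most $C(\xi^2+\xi'^2)$. By (A1), Taylor expansions in $\theta$ are therefore uniform in $\lambda$. We have $\mathbb Ef_\lambda=\lambda^2-\lambda$ and

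$$\partial_\lambda\mathbb Ee^{\theta f_\lambda}=\theta\,(2\lambda-1+O(\theta)).$$

So the minimizer in (6) is interior and equals $1/2+O(\theta)$. From now on, $\lambda$ denotes this minimizer.

Since $f_{1/2}=(-3\xi^2+2\tau\xi\xi'+\xi'^2)/8$ has variance $(10\mu_4-6)/64$,

$$\log M_\tau=-\frac\theta4+\frac{5\mu_4-3}{64}\,\theta^2+O(\theta^3).$$

This proves (10).

*Integration over the noise and the coefficient.* Write $\Pi=\Pi_j$, $\mathbf X=\sqrt L\Phi_j$, $\mathbf X'=\tau\sqrt L\Phi_k$, and $\mathbf D=\mathbf X-\mathbf X'$. Put

$$A=\frac{\langle\mathbf D,(\mathbf I-\Pi)\mathbf X\rangle}L,\qquad B=\frac{\|(\mathbf I-\Pi)\mathbf D\|^2}L.$$

On $\mathcal G$, (18) gives $A=1+o(1)$ and $B=2+o(1)$. Given $(\Phi,\mathbf s)$, the event $\mathcal A_{jk}^\tau$ has probability $T(s_jA/(\sigma\sqrt B))$. By (19),

$$\Pr(\mathcal A_{jk}^\tau\cap\mathcal G)\sim p_*\,\mathbb E\big[e^{-x^2A^2/(2B)}1_{\mathcal G}\big].\tag{25}$$

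*Change of measure.* Let $S_1=\langle\mathbf D,\Pi\mathbf X\rangle$ and $S_2=\|\Pi\mathbf D\|^2$. Completing the square gives

$$-\frac{x^2A^2}{2B}=\theta\sum_{l=1}^Lf_\lambda(X_l,X_l')+\Delta_1-\Delta_2,$$

where

$$\Delta_1=\theta\Big(\lambda S_1-\frac{\lambda^2}2S_2\Big),\qquad\Delta_2=\frac{x^2(A-\lambda B)^2}{2B}\ge0.$$

Define a law $\tilde{\mathbb P}$ by tilting each pair $(X_l,X_l')$ with the density $e^{\theta f_\lambda}/M_\tau$, leaving the other columns unchanged. The expectation in (25) equals

$$M_\tau^L\,\tilde{\mathbb E}\big[e^{\Delta_1-\Delta_2}1_{\mathcal G}\big].\tag{26}$$

It remains to show that the last expectation is asymptotic to $e^{Q\theta/4}$. Recall that $Q\theta=O(1)$.

*Convergence in probability.* The density of $\tilde{\mathbb P}$ has second moment $e^{O(L\theta^2)}=e^{o(x^2)}$. By Cauchy–Schwarz, $\tilde{\mathbb P}(\mathcal G^c)\to0$.

Under $\tilde{\mathbb P}$, the pairs are i.i.d., independent of $\Pi$, and uniformly sub-Gaussian. They have mean $O(\theta)$ and covariance $\mathbf I+O(\theta)$. Let $\bar{\mathbf X},\bar{\mathbf X}'$ be the centered vectors, and let $J=\|\Phi_{\Lambda\setminus j}^T\mathbf 1\|^2$, where $\mathbf 1$ is the all-ones vector. Then $\tilde{\mathbb E}J\le Q$. On $\mathcal G$, we have $\|\Pi\mathbf 1\|^2\le2J$ and $\operatorname{tr}\Pi=Q-1$.

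Given $\Pi$, a bilinear form in the centered vectors with matrix $\Pi$ has mean $\operatorname{tr}\Pi$ times the corresponding covariance. Its variance is at most $C\|\Pi\|_F^2\le CQ$. Write $O_P$ and $o_P$ for orders in $\tilde{\mathbb P}$-probability. The terms involving the means are $O_P(\theta Q)$ by Cauchy–Schwarz. Therefore

$$S_1=Q+O_P(\sqrt Q+\theta Q),\qquad S_2=2Q+O_P(\sqrt Q+\theta Q).$$

It follows that $\Delta_1=Q\theta/4+o_P(1)$.

By the choice of $\lambda$, we have $\tilde{\mathbb E}\,\partial_\lambda f_\lambda=0$. Hence

$$L(A-\lambda B)=-\sum_{l=1}^L\partial_\lambda f_\lambda(X_l,X_l')-(S_1-\lambda S_2)=O_P(\sqrt L),$$

and $\Delta_2=O_P(\theta)=o_P(1)$.

*Uniform integrability.* Let $\mathbf z$ have independent, centered, uniformly sub-Gaussian entries, and let $\mathbf P$ be an orthogonal projection of rank at most $Q$. With $\mathbf g$ an independent standard Gaussian vector and $t>0$ small,

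$$\mathbb Ee^{t\|\mathbf P\mathbf z\|^2}=\mathbb Ee^{\sqrt{2t}\langle\mathbf P\mathbf g,\mathbf z\rangle}\le\mathbb Ee^{Ct\|\mathbf P\mathbf g\|^2}\le e^{CtQ}.$$

This applies to $\|\Pi\bar{\mathbf X}\|^2$, to $\|\Pi\bar{\mathbf X}'\|^2$, and to $J$. On $\mathcal G$,

$$|\Delta_1|\le C\theta\big(\|\Pi\bar{\mathbf X}\|^2+\|\Pi\bar{\mathbf X}'\|^2+\theta^2J\big).$$

Hölder's inequality gives $\tilde{\mathbb E}[e^{2|\Delta_1|}1_{\mathcal G}]\le e^{C\theta Q}=O(1)$.

Thus $e^{\Delta_1-\Delta_2-Q\theta/4}1_{\mathcal G}$ is uniformly integrable and tends to one in $\tilde{\mathbb P}$-probability. Its expectation tends to one, and (25) and (26) complete the proof. ∎
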